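\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\MQ}{\mathbb{Q}}
\newcommand{\ME}{\mathbf{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\fn}{\mathbf{n}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[A Short Proof of TCI for Reflected Diffusions]{A Short Proof of the Pal--Sarantsev\\ Transportation Cost Inequality\\ for Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}


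\begin{abstract}
Pal and Sarantsev proved a dimension-free quadratic transportation cost inequality, in the uniform norm, for normally reflected diffusions in a convex domain with a constant diffusion matrix and a one-sided Lipschitz drift. We give a short proof of their theorem, with the same constant, which uses no stochastic calculus. The constant comes from completing a square. Averaging over Brownian bridges then reduces the dual form of the inequality to a classical finite-dimensional Gaussian estimate, whose one-variable proof is included.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\MP$ and $\MQ$ be Borel probability measures on a Polish space $(E,\rho)$, and write $\MP(f)$ for the integral of $f$ against $\MP$. The {\it quadratic Wasserstein distance} and the {\it relative entropy} are given by
$$
\CW_2^2(\MP,\MQ) := \inf_{\pi}\iint\rho^2(x,y)\,\md\pi(x,y),
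\qquad
\CH(\MQ\mid\MP) := \MQ\Bigl(\log\frac{\md\MQ}{\md\MP}\Bigr).
$$
Here $\pi$ runs over the couplings of $\MP$ and $\MQ$, and the entropy is $+\infty$ unless $\MQ\ll\MP$.

\begin{defn}
For $C>0$, the notation $\MP\in T_2(C)$ stands for the {\it transportation cost-information (TCI) inequality}
$$
\CW_2^2(\MP,\MQ)\le 2C\,\CH(\MQ\mid\MP)\quad\mbox{for all Borel probability measures $\MQ$ on $E$.}
$$
\end{defn}

Such inequalities imply Gaussian concentration of measure; see the survey \cite{GL}. Talagrand \cite{Talagrand} obtained $T_2(1)$ for the standard Gaussian measure on $\BR^n$, and Feyel and \"Ust\"unel \cite{FU} obtained the version for Wiener space. Diffusions without reflection are treated in \cite{CG, DGW, Ustunel}, among many other papers. Wang \cite{Wang2009} considered reflected diffusions with $C^1$ drift on manifolds with smooth convex boundary. Variable diffusion coefficients are allowed in \cite{Ustunel}, for multivalued equations, and in \cite{BM}, for reflected ones.

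The subject of this note is the main theorem of Pal and Sarantsev \cite[Theorem 1.2]{PS}, restated below as Theorem~\ref{thm:main}. It requires neither a smooth boundary nor a continuous drift, and it yields dimension-free inequalities for competing Brownian particles. Its proof in \cite{PS}, like the proofs of $T_2$ in \cite{BM, Ustunel, Wang2009}, starts by representing $\MQ$ through a random drift whose expected energy is the entropy. That step rests on martingale representation, Girsanov's theorem and It\^o's formula. The distance between two coupled solutions is then estimated separately on each of its excursions from zero.

We dispense with both the random drift and the excursions. Dividing the squared distance by a suitable weight turns the pathwise estimate into the inequality $2a\cdot b-\norm{a}^2\le\norm{b}^2$. We apply this estimate to pairs of bounded test functions, so no coupling has to be constructed. The constraint on such a pair is linear, and therefore survives when all but finitely many Gaussian coordinates are averaged out. Apart from calculus and basic properties of Brownian motion, the proof quotes only Kantorovich duality and the convergence of bounded martingales. No transportation inequality is assumed.

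The closest earlier method is that of Djellout, Guillin and Wu \cite[Lemma 2.1, Proposition 5.4]{DGW} and Riedel \cite{Riedel}; see also \cite{BT}. For equations without reflection, they push the Wiener space inequality forward by a Lipschitz solution map. The idea of exploiting Lipschitz dependence on the noise is taken from them. Their route needs the Wiener space inequality first, which is proved by Girsanov's theorem in \cite{DGW, FU}, by limits of couplings and approximation of densities in \cite{Riedel}, and from Talagrand's inequality for infinite sequences in \cite{Follmer}. Our argument does not pass through it. The other ingredients also have precedents. The sign of the reflection term goes back to Tanaka \cite{Tanaka} and is the key observation of \cite{PS}. A similar time-dependent weight appears in Wang's work on Harnack inequalities \cite{Wang2011}. The dual form of $T_2$ is due to Bobkov and G\"otze \cite{BG}, and conditioning on finitely many coordinates is a standard device on Wiener space, used for instance in \cite{FU}. Our contribution is the combination, which makes the whole proof short and elementary.

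\subsection{Notation}
For vectors, $a\cdot b$ and $\norm{a}$ are the Euclidean inner product and norm. For a matrix, $\norm{A}$ is the operator norm. The standard Gaussian measure on $\BR^n$ is $\gamma_n$, and $\varphi$ is the density of $\gamma_1$. From now on $d\ge1$ and $T>0$ are fixed, and $E=C([0,T],\BR^d)$ carries the norm $\norm{x}=\max_{0\le t\le T}\norm{x(t)}$.

\subsection{TCI inequalities for reflected diffusions}
Let $D\subseteq\BR^d$ be closed and convex, with nonempty interior. For $x\in\partial D$, the set $\mathcal N(x)$ of {\it inward unit normals} consists of the unit vectors $\fn$ such that
\begin{equation}
\label{eq:normal}
(y-x)\cdot\fn\ge0\quad\mbox{for all } y\in D.
\end{equation}
Fix a starting point $z_0\in D$, a Borel drift $g:[0,T]\times D\to\BR^d$, and a symmetric positive definite $d\times d$ matrix $A$.

\begin{defn}
\label{defn:reflected}
A continuous $z:[0,T]\to D$ is a {\it reflected path driven by} $w\in E$ if $w(0)=0$ and
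\begin{equation}
\label{eq:path}
z(t)=z_0+w(t)+\int_0^t g(s,z(s))\,\md s+\int_0^t\fn(s)\,\md\ell(s),\quad 0\le t\le T.
\end{equation}
Here the first integral converges absolutely, $\ell$ is continuous and nondecreasing, $\fn$ is measurable, and for $\md\ell$-almost every $s$ we have $z(s)\in\partial D$ and $\fn(s)\in\mathcal N(z(s))$.

Let $W$ be a centered Brownian motion with covariance matrix $A$, started at zero. The {\it reflected diffusion} with drift $g$ and diffusion matrix $A$ is the strong solution $Z$ of \eqref{eq:path} with $w=W$. Thus $Z=\Phi(W)$ for a Borel map $\Phi:E\to E$, and $\Phi(w)$ is a reflected path driven by $w$ for all $w$ in a Borel set $G$ which contains $W$ almost surely.
\end{defn}

\begin{asmp}
\label{asmp:main}
There is an integrable $F:[0,T]\to\BR$, of arbitrary sign, such that
$$
(g(t,x)-g(t,y))\cdot(x-y)\le F(t)\norm{x-y}^2\quad\mbox{for all } t\in[0,T],\ x,y\in D.
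$$
\end{asmp}

\begin{rmk}
The theorem concerns the law of $Z$, so it presupposes that a solution exists; for existence results see \cite{Tanaka}. Working with strong solutions, as is also done in \cite{PS}, loses nothing. Indeed, under Assumption~\ref{asmp:main}, Lemma~\ref{lemma:path} with $h=0$ gives pathwise uniqueness, so every solution is strong by the Yamada--Watanabe argument \cite{YW}. We need no continuity of $\Phi$, and no solvability of \eqref{eq:path} outside $G$.
\end{rmk}

\begin{thm}[Pal and Sarantsev]
\label{thm:main}
Let Assumption~\ref{asmp:main} hold, and let $\MP$ be the law on $E$ of the reflected diffusion of Definition~\ref{defn:reflected}. Then $\MP\in T_2(C)$, where
$$
C:=\norm{A}\sup_{0\le t\le T}c(t),\qquad c(t):=\int_0^t\exp\Bigl(2\int_s^tF(r)\,\md r\Bigr)\,\md s.
$$
\end{thm}

The function $c$ has a simple meaning: when $D=\BR^d$ and $g(t,x)=F(t)x$, the covariance matrix of $Z(t)$ is $c(t)A$. This suggests measuring squared distances at time $t$ in units of $c(t)$, and $c$ is the weight mentioned above.

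\begin{cor}
\label{cor:RBM}
If the drift $g$ in Definition~\ref{defn:reflected} is constant, then the law of $Z$ belongs to $T_2(T\norm{A})$.
\end{cor}

Pal and Sarantsev derive their inequality for ranked competing Brownian particles, \cite[Theorem 1.1(b)]{PS}, from this corollary in the wedge $\{y_1\le\ldots\le y_d\}$. That deduction is unchanged, and we do not repeat it.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two elementary lemmas, both proved below.

\begin{lemma}
\label{lemma:path}
Under Assumption~\ref{asmp:main}, let $z,\tilde z$ be reflected paths driven by $w,\tilde w$, where $w-\tilde w=\int_0^{\cdot}h(s)\,\md s$ with $h\in L^2([0,T],\BR^d)$. Then
$$
\norm{z(t)-\tilde z(t)}^2\le c(t)\int_0^t\norm{h(s)}^2\,\md s,\quad 0\le t\le T.
$$
\end{lemma}

\begin{lemma}
\label{lemma:gauss}
If $u,v:\BR^n\to\BR$ are bounded Borel functions and $u(x)-v(y)\le\frac12\norm{x-y}^2$ for all $x,y$, then $\log\gamma_n(e^u)\le\gamma_n(v)$.
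\end{lemma}

\textbf{The dual form.} Kantorovich duality \cite[Theorem 5.10(i)]{Villani} states that, for any Borel probability measures $\MP,\MQ$ on $E$, the quantity $\CW_2^2(\MP,\MQ)/(2C)$, finite or not, is the supremum of $\MQ(u)-\MP(v)$ over bounded continuous $u,v:E\to\BR$ with
\begin{equation}
\label{eq:pair}
u(x)-v(y)\le\frac{\norm{x-y}^2}{2C}\quad\mbox{for all } x,y\in E.
\end{equation}
If $\MQ$ has finite entropy and density $f$ with respect to $\MP$, Jensen's inequality gives
$$
\MQ(u)-\CH(\MQ\mid\MP)=\MQ\bigl(\log(e^u/f)\bigr)\le\log\MP(e^u).
$$
It is therefore enough to prove, for each such pair $u,v$, that
\begin{equation}
\label{eq:goal}
\log\ME\,e^{u(Z)}\le\ME\,v(Z).
\end{equation}

On $G$, put $U=u\circ\Phi$ and $V=v\circ\Phi$. Off $G$, put $U=-M$ and $V=M$, where $M$ bounds $|u|$ and $|v|$. Then for all $w,\tilde w\in E$ with $w-\tilde w=\int_0^{\cdot}h(s)\,\md s$ and $h\in L^2$,
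\begin{equation}
\label{eq:UV}
U(w)-V(\tilde w)\le\frac1{2\norm{A}}\int_0^T\norm{h(s)}^2\,\md s.
\end{equation}
If both paths lie in $G$, this follows from \eqref{eq:pair} and Lemma~\ref{lemma:path}. Otherwise the left side is at most zero.

\smallskip

\textbf{Averaging over bridges.} Cut $[0,T]$ into $m=2^k$ intervals of length $\delta=T/m$. For $x=(x_1,\ldots,x_m)\in(\BR^d)^m$, let $Lx\in E$ be the polygonal path which starts at zero and has increment $\sqrt\delta\,A^{1/2}x_j$ over the $j$th interval. The map $L$ is linear, and
\begin{equation}
\label{eq:energy}
\int_0^T\norm{(Lx)'(s)}^2\,\md s=\sum_{j=1}^m x_j\cdot Ax_j\le\norm{A}\norm{x}^2.
\end{equation}
Write $W=L\xi+R$, where $L\xi$ interpolates $W$ at the grid points. Then $\xi$ has law $\gamma_{md}$, and the remainder $R$, a string of Brownian bridges, is independent of $\xi$. Define
$$
u_k(x):=\ME\,U(Lx+R),\qquad v_k(y):=\ME\,V(Ly+R).
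$$
The paths $Lx+R$ and $Ly+R$ differ by $L(x-y)$. Hence \eqref{eq:UV} and \eqref{eq:energy} give $u_k(x)-v_k(y)\le\frac12\norm{x-y}^2$. Let $\CG_k=\sigma(\xi)=\sigma(W(j\delta):j\le m)$. By independence, $u_k(\xi)=\ME[u(Z)\mid\CG_k]$ and $\ME\,v_k(\xi)=\ME\,v(Z)$. So Lemma~\ref{lemma:gauss} reads
$$
\log\ME\exp\bigl(\ME[u(Z)\mid\CG_k]\bigr)\le\ME\,v(Z).
$$
The $\sigma$-fields $\CG_k$ increase and generate $\sigma(W)$. Thus the bounded martingale $\ME[u(Z)\mid\CG_k]$ tends to $u(Z)$ almost surely, and \eqref{eq:goal} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:path}]
The difference $\Delta=z-\tilde z$ is continuous, has finite variation, starts at zero, and satisfies
$$
\md\Delta=\bigl(g(t,z)-g(t,\tilde z)+h\bigr)\,\md t+\fn\,\md\ell-\tilde\fn\,\md\tilde\ell.
$$
By \eqref{eq:normal}, $\Delta\cdot\fn\,\md\ell\le0$ and $\Delta\cdot\tilde\fn\,\md\tilde\ell\ge0$. With Assumption~\ref{asmp:main}, this gives the inequality of measures
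$$
\md\norm{\Delta}^2=2\Delta\cdot\md\Delta\le\bigl(2F\norm{\Delta}^2+2\Delta\cdot h\bigr)\,\md t.
$$
For $\varepsilon>0$, the function $q(t)=c(t)+\varepsilon\exp\bigl(2\int_0^tF(r)\,\md r\bigr)$ is positive and absolutely continuous on $[0,T]$, and $q'=1+2Fq$ almost everywhere. In the quotient rule the terms containing $F$ cancel, leaving
$$
\md\,\frac{\norm{\Delta}^2}{q}\le\Bigl(\frac{2\Delta\cdot h}{q}-\frac{\norm{\Delta}^2}{q^2}\Bigr)\,\md t\le\norm{h}^2\,\md t.
$$
Integrate over $[0,t]$, multiply by $q(t)$, and let $\varepsilon\downarrow0$.
\end{proof}

Lemma~\ref{lemma:gauss} is the dual form \cite{BG} of Talagrand's finite-dimensional inequality, and a reader who knows it can skip the next proof. We follow Talagrand's computation on the line \cite{Talagrand} and Maurey's induction on the dimension \cite{Maurey}.

\begin{proof}[Proof of Lemma~\ref{lemma:gauss}]
Let $n=1$. Subtracting the same constant from $u$ and $v$, assume that $\gamma_1(e^u)=1$. Let $\tau$ be the increasing map carrying $\gamma_1$ to $e^u\gamma_1$, defined by $\int_{-\infty}^{\tau(y)}e^u\varphi=\int_{-\infty}^y\varphi$. Since $u$ is bounded, $\tau$ and its inverse are locally Lipschitz, and $e^{u(\tau)}\varphi(\tau)\tau'=\varphi$ almost everywhere. Put $\theta(y)=\tau(y)-y$ and take logarithms. For almost every $y$,
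$$
v(y)\ge u(\tau(y))-\tfrac12\theta^2(y)=y\theta(y)-\log(1+\theta'(y))\ge y\theta(y)-\theta'(y).
$$
In other words, $v\varphi\ge-(\theta\varphi)'$. The function $\theta\varphi$ is integrable, because $\gamma_1$ and $e^u\gamma_1$ have finite first moments. So it tends to zero along some sequences $a_j\to-\infty$ and $b_j\to+\infty$. Integrating over $[a_j,b_j]$ and letting $j\to\infty$ gives $\gamma_1(v)\ge0$, as required.

For $n>1$ and $x,y\in\BR^{n-1}$, put $\bar u(x)=\log\gamma_1(e^{u(x,\cdot)})$ and $\bar v(y)=\gamma_1(v(y,\cdot))$. The case $n=1$, applied to $u(x,\cdot)$ and $v(y,\cdot)+\frac12\norm{x-y}^2$, shows that $\bar u(x)-\bar v(y)\le\frac12\norm{x-y}^2$. By induction $\log\gamma_{n-1}(e^{\bar u})\le\gamma_{n-1}(\bar v)$, which is the claim by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:RBM}]
A constant drift satisfies Assumption~\ref{asmp:main} with $F=0$, and then $c(t)=t$.
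\end{proof}

\end{document}
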